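# The Optimal Online Delay Ratio of Energy Harvesting Links with Streaming Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a single-user energy harvesting link with a fixed nonlinear concave rate function, with or without a peak rate. Storage is unlimited, and data and energy arrive arbitrarily. The transmitter knows that some offline schedule delivers every bit within time $D$ of its arrival. We find the optimal ratio of the worst-case online delay to $D$ when both use the same energy. If the power-rate curve is piecewise linear with corner rates $v_1<\dots<v_K$, the last being the peak rate, this ratio is exactly $\max_k (v_1+\dots+v_k)/v_k$. The formula extends to all channels in the model, and randomization does not improve it. For strictly concave rate functions the ratio is infinite. For streams of known duration $T\ge D$, delay $O(\sqrt{DT})$ is achievable on every channel. On the Gaussian channel the optimal delay is $\Theta(\sqrt{DT})$ without a peak power constraint and $\Theta(D^{2/3}T^{1/3})$ with a fixed one. In the latter case, a small fraction $\theta$ of extra energy makes the optimal delay on unlimited streams $\Theta(D/\sqrt\theta)$.

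## I. Introduction

An energy harvesting (EH) transmitter (Tx) can spend only the energy it has already collected. Sending quickly reduces the delay of the present data, but it costs more energy per bit and may leave too little for later data. An offline algorithm resolves this conflict with knowledge of all future arrivals. An online algorithm sees only the past, and a basic question is how much delay this costs.

For arbitrary arrivals, the question has been studied through the completion time of a known amount of data. The offline problem is solved in [2]. Bounds on the ratio of the online to the offline completion time are given in [3], and the optimal ratio is shown to be 2 in [4]. Rezaee, Mirmohseni and Aref [1] add a data arrival process and continuous curves, and prove that the optimal ratio is still 2.

Completion time, however, is measured from time zero and not from the arrival of the data. One of the optimal algorithms of [1] sends nothing until the last bit has arrived. On a day-long stream it can hold a bit for a day, although an offline schedule might deliver every bit within a second. Once data arrives over time, we also need to know how long each bit waits.

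Offline schedules with individual delay constraints are treated in [5], [6]. Online results usually keep the deadlines and pay with extra energy. This is the case for speed scaling [7], for its versions with discrete speeds [8] and with a solar cell [9], and for packets with a common deadline [10]. Queue-based control for arbitrary traffic [11] allows an additive cost gap in each slot. An EH node may have no spare energy to cover such losses. Closest in spirit to our question is [12], where extra buffer space lets an online energy management algorithm outperform a weaker offline one.

In this letter, the online algorithm receives the same energy as an offline schedule of known delay $D$, and we minimize its worst-case delay. The contributions are as follows.

i) We obtain the exact optimal delay ratio of each channel (Theorems 1 and 2). It depends only on the rates at which the power-rate curve bends or ends. It equals $(K+1)/2$ for the rates $1,\dots,K$, and it is infinite for every channel in the strictly concave class of [1].

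ii) For streams of known duration $T\ge D$, we achieve delay $O(\sqrt{DT})$ on every channel (Theorem 3). For the Gaussian channel, we find the optimal delay up to absolute constants, jointly in $T$ and the peak power (Theorem 4).

iii) For the Gaussian channel, we find the optimal delay under a small energy margin, again up to absolute constants (Theorem 5). This is a worst-case counterpart of the stochastic square-root law of Berry and Gallager [13].

We know of no earlier matching bounds for this problem.

## II. System Model and Problem Description

The Tx has an unlimited battery and data buffer, and data is divisible. Power $p$ gives rate $r(p)$, where $r$ is continuous, nondecreasing, concave and not linear, with $r(0)=0$. Either $r$ is unbounded, as in [1], or it is constant beyond some peak power.

Let $V=\sup r$. The set of available rates is $I=[0,V]$ if $V<\infty$, and $I=[0,\infty)$ otherwise. For $s\in I$, let $P(s)$ be the least power giving rate $s$. Then $P$ is continuous, convex and strictly increasing, with $P(0)=0$. A radio that time-shares finitely many modes has a piecewise linear $P$.

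An *input* consists of the data $B_s(t)$ and the energy $E_s(t)$ received in $[0,t]$. Both curves are finite, nondecreasing, right-continuous and zero for $t<0$. The input has *horizon* $T$ if $B_s$ is constant on $[T,\infty)$.

A *schedule* is an absolutely continuous transmitted data curve $B$, zero for $t\le0$, with $B'\in I$ almost everywhere and

$$B(t)\le B_s(t),\qquad \int_0^tP(B'(t'))\,dt'\le E_s(t)\qquad\text{for all }t\ge 0. \tag{1}$$

Its *delay* is the least $W\ge 0$ such that

$$B(t)\ge B_s(t-W)\qquad\text{for all }t, \tag{2}$$

and is infinite if no such $W$ exists. An input is *$D$-feasible* if it has a schedule of delay at most $D$.

An online algorithm knows $r$ and $D>0$. On each $D$-feasible input it produces a schedule $B_{on}$, whose restriction to $[0,t]$ depends only on the input on $[0,t]$ and on its random choices. The input is fixed independently of these choices. The *optimal online delay ratio* is

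$$\rho(T)=\inf_{\text{algorithms}}\ \sup_{\text{inputs}}\ \frac{\mathbb E[\text{delay of }B_{on}]}{D}, \tag{3}$$

where the supremum is over $D$-feasible inputs of horizon $T$, and the algorithm may know $T$. For $\rho(\infty)$, all $D$-feasible inputs are allowed. An algorithm with *margin* $\theta\ge0$ may use $(1+\theta)E_s$ in (1), and we write $\rho_\theta(\infty)$ for the resulting ratio.

All these ratios are at least 1. Indeed, fix a positive $s\in I$ and a small $\zeta>0$. Let $\zeta s$ bits arrive at time 0, and let the only energy, $\zeta P(s)$, arrive at time $D-\zeta$. This input is $D$-feasible, and every schedule has delay at least $D-\zeta$.

Knowledge of $D$ replaces the knowledge of the total data assumed in [1], and in general it cannot be dropped. For example, let $P(s)=e^s-1$. Supply energy $e-1$ at time 0 and data at rate 1 during $[0,1]$. The offline delay is zero, so an algorithm with a finite ratio to the unknown optimal delay must use all its energy by time 1. If a further half unit of data then arrives, the algorithm never delivers it. A sufficiently slow offline schedule delivers everything, since $3/2<e-1$.

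## III. Main Results

**Notations:** Write $z^+=\max\{z,0\}$. A rate $v\in(0,V)$ is *essential* if $P$ is not affine on any neighborhood of $v$. A finite peak rate $V$ is also essential. Let $R$ be the nonempty set of essential rates, and define

$$\kappa=\sup_{v\in R}\ \frac1v\sum_{u\in R,\ u\le v}u\ \in[1,\infty]. \tag{4}$$

If $R$ has an accumulation point in $(0,\infty)$, then $\kappa=\infty$. Hence, when $\kappa<\infty$,

$$P(s)=c_0s+\sum_{v\in R,\ v<V}c_v\,(s-v)^+ , \tag{5}$$

where the coefficients are nonnegative and $\sum_{v<s}c_v<\infty$ for each $s\in I$.

A *$t$-prefix* is a transmitted data curve $y$ on $[0,t]$ that satisfies (1), and (2) with $W=D$, up to time $t$. Let $U(t)$ be the supremum of $y(t)$ over all $t$-prefixes. It is the value of an offline throughput problem on the past, so the Tx knows it at time $t$.

On a $D$-feasible input,

$$B_s(t-D)\le U(t)\le B_s(t), \tag{6}$$

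and $U$ is nondecreasing. To see the latter, take a $t$-prefix $y$ and $t'>t$. If $y(t)\le B_s(t'-D)$, then $y(t)\le U(t')$ by (6). Otherwise, extending $y$ by silence gives a $t'$-prefix.

**Algorithm 1** (for $\kappa<\infty$):

Choose a slot length $\eta>0$. Let $W_1$ be the least multiple of $\eta$ with $W_1\ge\kappa(D+\eta)$, and put

$$\beta(s)=(D+\eta)\sum_{v\in R,\ v\le s}v .$$

This function is nondecreasing and right-continuous, and $\beta(s)\le W_1s$. For $n\ge0$, write $t_n=n\eta$, $U_n=U(t_n)$ and $x_n=B_{on}(t_n)$.

*1. Admission step:* At time $t_n$, make the first $U_n$ bits eligible for transmission.

*2. Transmission step:* During slot $n$, namely $[t_n,t_{n+1})$, use the least rate $s_n=s\ge0$ satisfying

$$U_n-x_n\le\eta s+\beta(s) \tag{7}$$

and, for every $0\le j\le n$ with $t_j+W_1>t_n$,

$$\min\{U_n,B_s(t_j)\}-x_n\le s\,(t_j+W_1-t_n). \tag{8}$$

Rule (7) gives each essential rate $v$ a layer of the queue of thickness $(D+\eta)v$. It calls for a rate above $v$ only when this layer and all lower ones are full. Rule (8) protects the deadlines of the admitted data.

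**Algorithm 2** (for any channel, with parameters $\gamma>0$, $\varepsilon\ge0$ and margin $\theta\ge0$):

*1. Rounding step:* Take the grid $\{V(1+\gamma)^{-i}:i=0,1,\dots\}$ if $V<\infty$, and $\{(1+\gamma)^i:i\in\mathbb Z\}$ otherwise. Let $P_\gamma\ge P$ be the linear interpolant of $P$ on this grid, with $P_\gamma(0)=0$.

*2. Transmission step:* Run Algorithm 1 for the channel $P_\gamma$ and the delay $(1+\varepsilon)D$, on the slowed input

$$B_s\big(t/(1+\varepsilon)\big),\qquad (1+\theta)E_s\big(t/(1+\varepsilon)\big).$$

Several ingredients have precedents. Rule (8) is a slotted form of the Optimal Available rule of [7]. Queue-dependent rates are standard [11], [13], and rounding to discrete speeds appears in [8]. The proof of Lemma 2 uses the idea behind truncated variation [14], that a path following another with a dead zone moves only when it must. Here one schedule has this property at all essential rates at once, while the admission step enforces energy causality.

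We first analyze Algorithm 1 on a $D$-feasible input.

**Lemma 1.** *For all $n$, $x_{n+1}\le U_n$. Moreover, $B_{on}$ satisfies (2) with $W=W_1+\eta$.*

*Proof.* We have $x_0=U_0=0$. If $x_n\le U_n$, the rate $(U_n-x_n)/\eta$ satisfies (7) and (8), because $t_j+W_1-t_n\ge\eta$ in (8). Hence $x_{n+1}\le U_n\le U_{n+1}$, and the first claim follows by induction.

Given $j$, choose $n$ with $t_{n+1}=t_j+W_1$. Then $t_n\ge t_j+D$, so $U_n\ge B_s(t_j)$ by (6). Now (8) gives $B_{on}(t_j+W_1)\ge B_s(t_j)$. Rounding an arrival time up to the grid adds at most $\eta$. ∎

**Lemma 2.** *For every $v\in R$, every $N\ge 0$ and every $t_N$-prefix $y$,*

$$\sum_{n=0}^N\eta\,(s_n-v)^+\le\int_0^{t_N}(y'-v)^+dt+U_N-y(t_N). \tag{9}$$

*Proof.* Among slots $0,\dots,N$, consider the maximal runs of consecutive slots with rate at least $v$. Discard the runs in which the rate never exceeds $v$. For a remaining run, let $i$ be its first slot and $n$ its last slot with $s_n>v$. Its contribution to the left side of (9) is

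$$X=x_{n+1}-x_i-v(t_{n+1}-t_i)>0 .$$

Since $s_0=0$, we have $i\ge1$ and $s_{i-1}<v$. Thus (7) in slot $i-1$ gives

$$U_{i-1}-x_i\le\beta(s_{i-1})\le\beta(v)-(D+\eta)v. \tag{10}$$

In slot $n$, one of the finitely many constraints (7), (8) fails for every $s<s_n$.

- If it is (7), letting $s\uparrow s_n$ gives $U_n-x_{n+1}\ge\beta(v)$. In this case set $j=n$ and $M=U_n$.
- Otherwise, (8) holds with equality for some $j$. With $M=\min\{U_n,B_s(t_j)\}$, we get

$$M-x_{n+1}=s_n(t_j+W_1-t_{n+1})\ge v(t_j+W_1-t_{n+1}). \tag{11}$$

In both cases $M=\min\{U_n,B_s(t_j)\}$. Since $\beta(v)\le W_1v$, both cases also give

$$M-x_{n+1}\ge\beta(v)+v(t_j-t_{n+1}).$$

Combining this with (10) yields

$$X\le M-U_{i-1}-v\,(t_j+D-t_{i-1}). \tag{12}$$

We claim that $t_j+D>t_{i-1}$. Suppose not. Then $j<i-1$, so (11) holds, and $M=B_s(t_j)\le U_{i-1}$ by (6). Constraint (8) with this $j$ was in force in slot $i-1$. It gives

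$$M-x_i\le s_{i-1}(t_j+W_1-t_i)\le v(t_j+W_1-t_i).$$

Subtracting (11) gives $X\le0$, a contradiction. This proves the claim, and (12) then shows that $M>U_{i-1}$.

Let $J=\{t\in[0,t_N]:U_{i-1}<y(t)<M\}$. We have $y(t_{i-1})\le U_{i-1}$. We also have $y(t)\ge B_s(t_j)\ge M$ whenever $t_j+D\le t\le t_N$. Hence $J\subseteq[t_{i-1},t_j+D]$, and

$$\int_J(y'-v)^+dt\ \ge\ \big|(U_{i-1},M)\cap[0,y(t_N)]\big|-v(t_j+D-t_{i-1}),$$

where $|\cdot|$ denotes length. By (12),

$$X\le\int_J(y'-v)^+dt+\big|(U_{i-1},M)\cap(y(t_N),U_N]\big| .$$

Since $M\le U_n$ and $U$ is nondecreasing, different runs have disjoint intervals $(U_{i-1},M)$, and therefore disjoint sets $J$. Summing over the runs proves (9). ∎

**Theorem 1.** *If $\kappa<\infty$, then on every $D$-feasible input Algorithm 1 produces a schedule of delay at most $\kappa(D+\eta)+2\eta$.*

*Proof.* Lemma 1 and (6) give data causality and the delay bound. Fix $N$ and $\xi>0$, and choose a $t_N$-prefix $y$ with $y(t_N)\ge U_N-\xi$.

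If $V<\infty$, the right side of (9) at $v=V$ is at most $\xi$. Since $\xi$ is arbitrary, all rates $s_n$ lie in $I$.

Let $s^*=\max_{n\le N}s_n$. Multiply (9) by $c_v$, sum over the essential rates $v<s^*$, and add $c_0$ times the inequality $x_{N+1}\le y(t_N)+\xi$. By (5),

$$\sum_{n=0}^N\eta P(s_n)\le\int_0^{t_N}P(y')\,dt+\xi\Big(c_0+\sum_{v<s^*}c_v\Big).$$

The integral is at most $E_s(t_N)$. Letting $\xi\to0$ shows that all energy used by the end of slot $N$ had arrived by its start. ∎

For the converse, we let the data arrival rate move up and down a ladder. The offline schedule saves energy by building a backlog just before each downward step. The online algorithm must choose its backlog before it sees the direction of the step.

A *ladder* consists of rates $0<u_0<\dots<u_K$ in $I$, with $K\ge1$, and slopes $\lambda_0<\dots<\lambda_K$ of supporting lines of $P$ at these rates. Put

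$$\Delta_k=\lambda_k-\lambda_{k-1},\qquad H_k=\lambda_ku_k-P(u_k)=\max_{s\in I}\{\lambda_ks-P(s)\}.$$

The $H_k$ are nonnegative and nondecreasing in $k$. For $1\le k\le K$, choose $u_{k-1}<a_k\le b_k<u_k$ and set

$$g_k=Da_k\left[\frac{P(u_k)-P(b_k)}{u_k-b_k}-\frac{P(a_k)-P(u_{k-1})}{a_k-u_{k-1}}\right]\ge0. \tag{13}$$

Finally, choose a phase length $\tau$ such that, for all $k$,

$$\tau\ge\max\left\{\frac{2Da_k}{u_k-b_k},\ \frac{2Da_k}{a_k-u_{k-1}},\ \frac{g_k}{P(u_{k-1})}\right\}. \tag{14}$$

A *walk* is a sequence $k_1,\dots,k_n$ in $\{0,\dots,K\}$ with steps $\pm1$. Its input has $n$ phases of length $\tau$, after which nothing arrives. In phase $i$, data arrives at rate $u_{k_i}$. An energy packet $\tau P(u_{k_i})$ arrives at the start of the phase, reduced by $g_k$ if the walk has just stepped from $k$ down to $k-1$. By (14), the packets are nonnegative.

**Lemma 3.** *The input of every walk of length $n$ has a schedule of delay at most $D$ that finishes at time $n\tau$.*

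*Let $N\ge1$, and suppose that an online algorithm with margin $\theta$ has expected delay at most $W$ on all $D$-feasible inputs of horizon $(N+1)\tau$. Then, at the end of some walk of length at most $N$, its expected backlog $Q$ satisfies*

$$Wu_K\ \ge\ Q\ \ge\ \sum_{k=1}^K\frac{g_k-4\theta\tau P(u_k)-2WH_k/N}{\Delta_k}. \tag{15}$$

*Proof.* The offline schedule sends at the arrival rate, except near a step from $k$ down to $k-1$. It uses rate $b_k$ for time $Da_k/(u_k-b_k)$ before the step, which builds a backlog $Da_k$. After the step it uses rate $a_k$ for time $Da_k/(a_k-u_{k-1})$, which clears the backlog. By (14), each of these periods takes at most half a phase.

During these periods the backlog is at most $Da_k$ and the rate is at least $a_k$, so the delay is at most $D$. The first period saves energy, and the net saving of the two periods is $g_k$. Thus the energy used by the end of any phase is covered by the packets received by its start. This proves the first claim.

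For a walk ending at level $k$, let $Q$ and $E_{rem}$ be the expected backlog and stored energy of the online algorithm at the end of the walk. Define

$$\Gamma=\lambda_kQ-E_{rem}.$$

Consider an execution with delay $w$ and backlog $q$ at that time. Then $q\le wu_K$. The backlog is sent within time $w$ with no further harvest, and $P(s)\ge\lambda_ks-H_k$, so the stored energy is at least $\lambda_kq-wH_k$. Taking expectations gives

$$Q\le Wu_K,\qquad \Gamma\le WH_k. \tag{16}$$

Now extend a walk ending at level $j$ by a phase at level $k$, and use primes for the new values. The two inputs agree before this phase, so the algorithm enters it with the values $Q$ and $E_{rem}$. By the supporting line at $u_k$, its expected energy use in the phase is at least $\tau P(u_k)+\lambda_k(Q-Q')$. Therefore

$$\Gamma'\ge\Gamma+(\lambda_k-\lambda_j)Q+g_j\mathbf 1_{\{k=j-1\}}-\theta\tau P(u_k). \tag{17}$$

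For a walk of length one, the same computation gives $\Gamma\ge-\theta\tau P(u_k)$.

Let $\Gamma_n(k)$ be the largest $\Gamma$ over walks of length $n$ ending at $k$. Let $Q_n(k)$ be the value of $Q$ for one maximizing walk. Fix $k\ge1$ and put $S_n=\Gamma_n(k-1)+\Gamma_n(k)$. Apply (17) to the steps $k-1\to k$ and $k\to k-1$ from the maximizing walks, and add. This gives

$$\Delta_k\big(Q_n(k)-Q_n(k-1)\big)\ge g_k-2\theta\tau P(u_k)-(S_{n+1}-S_n).$$

By (16) and the bound for walks of length one,

$$S_{N+1}-S_1\le2WH_k+2\theta\tau P(u_k).$$

Let $\bar Q(k)$ be the average of $Q_n(k)$ over $n=1,\dots,N$. Averaging shows that $\bar Q(k)-\bar Q(k-1)$ is at least the $k$th summand in (15). Sum over $k$ and use $\bar Q(0)\ge0$. Some $Q_n(K)$ is at least $\bar Q(K)$, which proves (15). ∎

We can now determine the optimal ratio.

**Theorem 2.** *For every channel of Section II,*

$$\rho(\infty)=\lim_{T\to\infty}\rho(T)=\kappa .$$

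*The value is the same if only deterministic algorithms are allowed. In particular, if $R=\{v_1<\dots<v_K\}$, then*

$$\rho(\infty)=\max_{1\le k\le K}\frac{v_1+\dots+v_k}{v_k},$$

*and if $r$ is strictly concave, then $\rho(\infty)=\infty$.*

*Proof.* Theorem 1 with $\eta\to0$ gives $\rho(\infty)\le\kappa$, using deterministic algorithms. Also, $\rho(T)$ is nondecreasing and at most $\rho(\infty)$. It remains to show that every finite $W>D\sup_T\rho(T)$ satisfies $W\ge\kappa D$.

For such a $W$, Lemma 3 applies with $\theta=0$ for every $N$. Letting $N\to\infty$ gives, for every ladder,

$$Wu_K\ge\sum_{k=1}^K g_k/\Delta_k. \tag{18}$$

Suppose first that $R$ has an accumulation point $v^*\in(0,\infty)$. For any $K$, choose differentiability points $u_0<\dots<u_K$ of $P$ in $(v^*/2,\min\{2v^*,V\})$, with an essential rate strictly between each consecutive pair. The slopes $\lambda_k=P'(u_k)$ then increase strictly. As $a_k\downarrow u_{k-1}$ and $b_k\uparrow u_k$, we have $g_k/\Delta_k\to Du_{k-1}$. So (18) gives $W\ge KD/4$ for every $K$, and no finite $W$ exists.

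Now suppose that $R$ has no such accumulation point. Let $v\in R$ with $v<V$, and take consecutive essential rates $v_1<\dots<v_K=v$. Choose

$$0<u_0<v_1<u_1<\dots<v_K<u_K<V$$

with no other essential rate in $[u_0,u_K]$, and put $a_k=b_k=v_k$. The two quotients in (13) are $\lambda_k$ and $\lambda_{k-1}$, so $g_k/\Delta_k=Dv_k$. In (18), let $u_K\downarrow v$, and let $v_1,\dots,v_K$ exhaust $R\cap(0,v]$. We obtain

$$Wv\ge D\sum_{u\in R,\ u\le v}u. \tag{19}$$

It remains to prove (19) for $v=V<\infty$. If $R=\{V\}$, it says $W\ge D$, which we know. Otherwise, use the preceding ladder with $v_K$ the largest essential rate below $V$. Lemma 3 gives a walk with $Q\ge D\sum_kv_k-O(1/N)$.

At the end of this walk, add a burst of $DV$ bits and $DP(V)$ units of energy. The input remains $D$-feasible, since the offline backlog was zero. The online rate is at most $V$, so $WV\ge Q+DV$. Let $N\to\infty$, and then let $v_1,\dots,v_K$ exhaust $R\cap(0,V)$. This gives (19) for $v=V$, and hence $W\ge\kappa D$. ∎

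When $\kappa=\infty$, the next question is how fast $\rho(T)$ grows. From here on, let $L=T/D$.

**Lemma 4.** *Suppose that*

$$(1+\varepsilon)P_\gamma(z)\le(1+\theta)P\big((1+\varepsilon)z\big)\quad\text{whenever }(1+\varepsilon)z\in I. \tag{20}$$

*Then, on $D$-feasible inputs of horizon $T$, Algorithm 2 is valid with margin $\theta$. Its delay is at most*

$$\varepsilon T+(1+\varepsilon)(1+1/\gamma)D+(3+1/\gamma)\eta .$$

*If $\varepsilon=0$, the term $\varepsilon T$ is absent and no horizon is needed.*

*Proof.* The essential rates of $P_\gamma$ lie on the grid, so its value in (4) is at most $1+1/\gamma$. Let $y$ be a schedule of delay at most $D$. By (20) and a change of variable, $y(t/(1+\varepsilon))$ is a schedule for the slowed input on the channel $P_\gamma$. Its delay is at most $(1+\varepsilon)D$, so Theorem 1 applies.

The slowed curves are known causally and lie below $B_s$ and $(1+\theta)E_s$. Since $P\le P_\gamma$, the output is valid on the true channel. Slowing postpones each data arrival by at most $\varepsilon T$. ∎

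**Theorem 3.** *For every channel of Section II,*

$$\rho(T)\le2+2\sqrt{1+L}.$$

*If $P''$ exists and is continuous and positive on some open interval, then $\rho(T)\ge c\,L^{1/3}$, where $c>0$ depends only on the channel.*

*Proof.* Take $\gamma=\varepsilon$ and $\theta=0$. If $z>0$ and $s=(1+\varepsilon)z\in I$, there is a grid point $v\in[z,s]$. Convexity gives

$$P_\gamma(z)/z\le P(v)/v\le P(s)/s,$$

which is (20). Lemma 4 with $\eta\to0$ yields $\rho(T)\le\varepsilon(1+L)+2+1/\varepsilon$. Choose $\varepsilon=(1+L)^{-1/2}$.

For the lower bound, fix a closed interval of positive rates on which $P''$ lies between two positive constants. Divide it into $K=\lfloor L^{1/3}\rfloor$ equal parts to form a ladder, with $a_k=b_k$ the midpoints. Then $\Delta_k=\Theta(1/K)$, $g_k=\Theta(D/K)$ and $H_k=O(1)$, uniformly in $k$.

Condition (14) holds with some $\tau=\Theta(KD)$. For large $L$, we can therefore take $N=\Theta(L/K)$ with $(N+1)\tau\le T$. Now (15) gives $W\,(1+O(K^3/L))\ge\Omega(KD)$, as required. Bounded values of $L$ are covered by $\rho(T)\ge1$. ∎

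We turn to the Gaussian channel. After rescaling data and energy, $r(p)=\min\{\ln(1+p),V\}$, where $V=\ln(1+\mathrm{SNR}_{\text{peak}})\in(0,\infty]$. Thus $P(s)=e^s-1$.

Put $H(z)=zP'(z)-P(z)=e^z(z-1+e^{-z})$. The inequalities $\frac{2-z}{2+z}\le e^{-z}\le\frac1{1+z}$ for $z\ge0$ give

$$\frac{z^2e^z}{2+z}\le H(z)\le\frac{z^2e^z}{1+z},\qquad \frac{ze^z}{1+z}\le P(z)\le\frac{2ze^z}{1+z}. \tag{21}$$

For $V<\infty$, the error bound for linear interpolation gives

$$P_\gamma(z)-P(z)\le\tfrac18\,\gamma^2e^{\gamma V}z^2e^z. \tag{22}$$

**Lemma 5.** *On the Gaussian channel, let $K,N\ge1$ be integers and $0<u\le\min\{V,2K\}$. Suppose that an online algorithm with margin $\theta$ has expected delay at most $W$ on all $D$-feasible inputs of horizon $8K(N+1)D$. Then*

$$W\left(1+\frac{4eK^2}{(1+u)N}\right)\ge KD\left(\frac15-\frac{128e\,\theta K^2}{u(1+u)}\right). \tag{23}$$

*Proof.* Let $\delta=u/(2K)\le1$, $u_k=u/2+k\delta$, $\lambda_k=e^{u_k}$, $a_k=b_k=u_k-\delta/2$ and $\tau=8KD$. From (13),

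$$\frac{g_k}{\Delta_k}=Da_k\,\frac{\tanh(\delta/4)}{\delta/2}\in\left[\frac{Du}5,\frac{Du}2\right].$$

The first two terms in (14) are at most $4Du/\delta=\tau$. Since $u_{k-1}\ge\delta$, we have $P(u_{k-1})\ge e^{-\delta}\Delta_k$. The third term is therefore at most $eDu/2\le\tau$.

Finally, $\Delta_k\ge\delta e^{u_k-1}$, so (21) gives

$$\frac{H_k}{\Delta_k}\le\frac{2eKu}{1+u},\qquad \frac{P(u_k)}{\Delta_k}\le\frac{4eK}{1+u}.$$

Substitute these bounds in (15) and divide by $u_K=u$. ∎

**Theorem 4.** *On the Gaussian channel, for every $V\in(0,\infty]$ and $L\ge1$,*

$$\frac m{2000}\le\rho(T)\le7m,\qquad\text{where } m=\min\Big\{\big((1+V)L\big)^{1/3},\ L^{1/2}\Big\}.$$

*Proof.* If $(1+V)^2\ge L$, then $m=\sqrt L$, and the upper bound follows from Theorem 3.

Otherwise, $m^3=(1+V)L$ and $m\ge1+V$. Take $\theta=0$, $\gamma=1/(2m)$ and $\varepsilon=m/L=(1+V)/m^2\le1$. By convexity and (21),

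$$\frac{P((1+\varepsilon)z)}{1+\varepsilon}-P(z)\ge\frac{\varepsilon H(z)}{1+\varepsilon}\ge\frac{z^2e^z}{4m^2}.$$

The right side of (22) is at most $e^{1/2}z^2e^z/(32m^2)$, so (20) holds. Lemma 4 gives

$$\rho(T)\le m+(1+\varepsilon)(1+2m)\le7m. \tag{24}$$

For the lower bound, we may assume $m\ge32$, since $\rho(T)\ge1$. Set

$$u=\min\{V,\sqrt L\},\qquad K=\lfloor m\rfloor,\qquad N=\lfloor L/(8K)\rfloor-1 .$$

Then $u\le m\le2K$, $K^3\le(1+u)L$ and $8K(N+1)D\le T$. Also $L\ge m^2\ge32K$, so $N\ge L/(16K)$. With $\theta=0$, (23) gives $W(1+64e)\ge KD/5\ge mD/10$. Since $1+64e<200$, the bound follows. ∎

Taking $V=\infty$ shows that the square-root order in Theorem 3 cannot be improved for general channels. The last theorem quantifies how extra energy restores a bounded delay.

**Theorem 5.** *On the Gaussian channel with $V<\infty$, let $\mu=\sqrt{V(1+V)/\theta}$. Then*

$$\rho_\theta(\infty)\le1+\mu\quad\text{for }0<\theta\le1,$$

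$$\rho_\theta(\infty)\ge\max\{1,\mu/1200\}\quad\text{for }0<\theta\le1/3600 .$$

*If $V=\infty$ and $0<\theta\le1/3600$, then $\rho_\theta(\infty)=\infty$.*

*Proof.* Take $\varepsilon=0$ and $\gamma=1/\mu$, so that $\gamma V\le1$. By (21) and (22),

$$P_\gamma(z)-P(z)\le\tfrac e8\,\gamma^2z(1+z)P(z)\le\theta P(z).$$

Lemma 4 gives the upper bound.

For the lower bound, we may assume $\mu\ge60$. Take $u=V$ and $K=\lfloor\mu/60\rfloor\ge\mu/120$. Then $u\le\mu\sqrt\theta\le2K$. The bracket on the right side of (23) is at least $1/5-128e/3600>1/10$. Letting $N\to\infty$ gives $W\ge KD/10\ge\mu D/1200$.

If $V=\infty$, the same argument applies with any finite $u$ in place of $V$, and we let $u\to\infty$. ∎

## IV. Numerical Results and Concluding Remarks

The table evaluates Theorem 2 for several radios. We assume that every listed mode is a corner of the power-rate curve. The powers of the modes play no further role.

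| Essential rates | Optimal ratio $\rho(\infty)$ |
|---|---|
| a single rate | $1$ |
| $1,2$ | $3/2$ |
| $1,2,4,\dots,2^{K-1}$ | $2-2^{1-K}$ |
| $1,2,3,\dots,K$ | $(K+1)/2$ |
| $6,9,12,18,24,36,48,54$ (IEEE 802.11a) | $23/6\approx3.83$ |
| an interval of rates | $\infty$ |

A finer rate set gives a larger ratio because it also strengthens the offline schedule, which can then turn more of its foresight into energy savings.

Next, consider a Gaussian channel with $V=7$, a peak SNR of about 30 dB, and a $D$-feasible stream lasting $T=10^6D$. Waiting for all the data delays the first bit by at least $10^6D$. Here $m=200$, so by (24), Algorithm 2 with short slots has delay below $602D$ and uses no extra energy. With a 1% energy margin, Theorem 5 gives delay below $76D$ on streams of any length.

In conclusion, the factor 2 for completion time does not carry over to the delay of individual bits. For a known offline delay $D$, the optimal factor is the quantity $\kappa$ in (4). On the Gaussian channel, the optimal delay grows as the cube root of the stream duration under a fixed peak power, and as its square root without one. The leading constants in Theorems 4 and 5 remain open, as do the corresponding questions for finite batteries and fading channels.
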